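# Collusive Outcomes Without Large Deviations: A Short-Window Proof and a Long-Run Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Cho and Williams (2024) says that, as price experimentation vanishes, a duopolist's average profit under a fitted linear reaction function exceeds the Nash profit with probability tending to one. For one market followed forever, this is false, so it has no proof at full strength. With gain $1/t$, a Nash start and Gaussian shocks of slowly vanishing variance, average profit eventually stays below the Nash profit with positive probability. I prove a restricted version, modelled on the statement their argument addresses. The market is restarted at the Nash state, at a date chosen after the variance, and profit is averaged over a short window. This version assumes exact least squares, positive initial model weights, shocks with no atom at zero and, for unequal weights, a cap on the slope. Its proof uses neither large deviations nor differential equations.

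## 1. Introduction

The Preventing Algorithmic Collusion Act, introduced in the United States Senate in 2024, reflects a concern that pricing software can raise prices without leaving an agreement for a court to find. Cho and Williams (2024), henceforth CW, examine this concern in a duopoly of myopic firms. Each firm averages two models of its rival: a constant price, $\mathcal M^0$, and a linear reaction function, $\mathcal M^1$. Their main result, Proposition 5.7, asserts that whenever the variance $\sigma_t^2$ of price experiments tends to zero, the average profit of $\mathcal M^1$ beats the Nash profit:

$$\lim_{t\to\infty}\Pr\big(\overline\Pi^1_{i,t}>\Pi^N\big)=1.\tag{1.1}$$

They infer that both firms come to put all their weight on $\mathcal M^1$.

**I cannot prove (1.1) as stated, because it is false.** The argument in CW's Appendix B.4 addresses a different claim. It fixes the variances first, chooses dates afterwards, and studies escapes from the Nash point during a short window after each date. In a single market with a given variance schedule, neither the dates nor the starting point can be chosen in this way.

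This paper separates the two claims.

- **Short windows.** Proposition 1 proves a version of (1.1) for markets restarted at the Nash state, under the restrictions listed in the abstract. It uses CW's freedom to choose the dates, though it chooses different ones. Their proof, the only one I know, relies on sample-path large deviations, the contraction principle, exponential equivalence and an ODE threshold estimate. Mine uses a least squares identity, continuity and Chebyshev's inequality.
- **The long run.** Proposition 2 refutes (1.1) for a Nash start and Gaussian shocks with, for example, $\sigma_t^2=1/\log(t+1)$. This example satisfies CW's assumptions. Proposition 3 shows that in it, under exact least squares, the weight on $\mathcal M^1$ tends in probability to its lower bound on an event of positive probability.

The feedback from correlated prices to higher prices is due to CW and to Williams (2001), on whom they build. Freezing mean prices at the Nash level is also CW's idea, and a limiting slope equal to the rival's weight appears in the proof of their Lemma B.2. I use none of their results.

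Other close work concerns firms that regress demand on their own price. Cooper, Homem-de-Mello and Kleywegt (2015) show that short noiseless histories can fix prices away from Nash. Baek, Farias and Wu (2026, Theorem 3.3) obtain the monopoly price in a fluid limit when firms explore, with vanishing variance, around a common price below Nash. Started exactly at Nash, their limit stays there, whereas here one sampling error provides the displacement. Wu and Zeevi (2026) find convergence to Nash and an "exploration tax" under persistent experimentation. The same tax drives my counterexample, although experimentation vanishes. Lock-in near a stable point is a standard theme in stochastic approximation (Borkar, 2002), and my supermartingale is of the kind used by Robbins and Siegmund (1971).

Sections 2 and 3 set out the model, Section 4 explains the mechanism, and Section 5 states the results. Section 6 concludes. All proofs are in the appendix.

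## 2. Baseline Model and Specifications

### 2.1. Basic Setup

Firm $i$ faces demand $A-Bp_i+Cp_j$, where $j\ne i$, $A>0$ and $B>C>0$. The Nash price is $p^N=A/(2B-C)$. Choose units so that $p^N=B=1$, and put $k=C/(2B)\in(0,1/2)$. Then $\Pi^N=1$, and a firm charging $1+x$ against $1+y$ earns $1+F(x,y)$, where

$$F(x,y)=2ky(1+x)-x^2.$$

From now on, prices are measured as deviations from $p^N$.

### 2.2. Model Specification

Under $\mathcal M^0$, firm $i$ predicts the rival price $\mu_i$. Under $\mathcal M^1$, it predicts $\mu_i+\beta_i(x-m_i)$ when it charges $x$. The two best responses are

$$u_i^0=k\mu_i,\qquad u_i^1=\frac{k\,[\mu_i+\beta_i(1-m_i)]}{1-2k\beta_i}.\tag{2.1}$$

The second formula ceases to give a best response when $2k\beta_i\ge1$, a case CW leave open. I fix any $\bar\beta\in(1,1/(2k))$ and use $\min(\beta_i,\bar\beta)$ in (2.1). This cap matters only in the short-window result with unequal initial weights.

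Write $u(\beta_i)$ for $u_i^1$ at $m_i=\mu_i=0$. The cartel price is $u(1)$.

## 3. Dynamics of the Algorithm

### 3.1. Layout

The shocks are $\epsilon_{i,t}=\sigma_tz_{i,t}$, where $\sigma_t>0$ and the $z_{i,t}$ are i.i.d. across firms and dates, with mean zero and variance one. In a date-$t$ formula, undated state variables take their date $t-1$ values, and $\Delta$ is the change from $t-1$ to $t$.

With weight $\pi_i$ on $\mathcal M^1$, the price proposed by $\mathcal M^1$ and the price actually charged are

$$x_i=u_i^1+\epsilon_i,\qquad y_i=u_i^0+\pi_i(u_i^1-u_i^0)+\epsilon_i.$$

Firm $i$ regresses $y_j$ on $x_i$ with gain $1/t$, the gain used in CW's proof. Putting $d_i=x_i-m_i$ and $f_i=y_j-\mu_i$, the updates are

$$\Delta m_i=\frac{d_i}{t},\quad \Delta\mu_i=\frac{f_i}{t},\quad \Delta S_i=\frac{t-1}{t}d_i^2,\quad \Delta(S_i\beta_i)=\frac{t-1}{t}d_if_i.\tag{3.1}$$

Here $S_i$ is the centered sum of squares of the regressor. When $d_i\neq0$, the new slope is a weighted average of the old slope and the latest ratio:

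$$\Delta\beta_i=\gamma_i\Big(\frac{f_i}{d_i}-\beta_i\Big),\qquad \gamma_i=\frac{\Delta S_i}{S_{i,t}}\in[0,1].\tag{3.2}$$

Specification $\ell\in\{0,1\}$ receives the score $\Pi^\ell_{i,t}=1+F(u_i^\ell+\epsilon_i,y_j)$. Average scores and weights follow

$$t\,\Delta\overline\Pi^\ell_i=\Pi^\ell_{i,t}-\overline\Pi^\ell_i,\qquad t\,\Delta\pi_i=\mathbb I\big(\overline\Pi^1_{i,t}>\overline\Pi^0_{i,t}\big)-\pi_i.$$

The weight is then clipped to a fixed interval $[\underline\pi,\overline\pi]\subseteq[0,1]$. This covers both CW's unconstrained recursion and their Assumption B.1, which has $0<\underline\pi\le\overline\pi<1$.

### 3.2. Conventions

A *Nash start at date $n\ge1$ with variance $v>0$* means that, at date $n$,

$$m_i=\mu_i=\beta_i=0,\qquad S_i=nv,\qquad \overline\Pi_i^0=\overline\Pi_i^1=\Pi^N.$$

These are the beliefs and second moments of CW's stable point for shock variance $v$.

Recursion (3.1) is exact least squares, following CW's description of the algorithm and the regression form of the slope in their Appendix B.3. Their displayed recursion (3.9) lags the moment matrix by one period. Proposition 2 holds for both versions. Propositions 1 and 3 are proved for (3.1).

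## 4. Motivation

The following sketch is only a guide to the proofs.

At a Nash start, the first pair of shocks gives the two firms nearly the same slope, of order $1/n$, because both regressions have the numerator $\epsilon_1\epsilon_2$. In the next period both firms therefore move in the same direction. If $n^{-2}$ is much larger than $nv$, that move outweighs all earlier price variation. Whatever its direction, firm $i$ sees its rival follow in proportion $\pi_j$. The escape thus takes two periods and needs no rare event.

When the variance falls slowly, the comparison is reversed. Estimation errors are of order $t^{-1/2}$, while experimentation costs about $\sigma_t^2$ per period. If the cost is the larger of the two, a market near Nash earns less than $\Pi^N$.

## 5. Analysis

### 5.1. Properties of $\overline\Pi^1_{i,t}$ over a Short Window

Fix initial weights $\pi_1^\circ,\pi_2^\circ>0$. The *skeleton* is the deterministic recursion that starts from $\beta_i=\pi_j^\circ$, $S_i=0$ and follows

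$$\Delta S_i=u(\beta_i)^2,\qquad \Delta\beta_i=\gamma_i\big(\phi_i(\beta)-\beta_i\big),\qquad \phi_i(\beta)=\frac{\pi_j^\circ u(\beta_j)}{u(\beta_i)},$$

with $\gamma_i$ as in (3.2).

**Lemma 1.** *Along the skeleton, $S_i\to\infty$ and $\beta$ converges to a point $\beta^*\in(0,1]^2$ with $\phi(\beta^*)=\beta^*$.*

For equal weights this is immediate, since the slopes never move.

**Proposition 1.** *Assume $\Pr(z_{i,t}=0)=0$ and fix positive initial weights. There is $\tau_0>0$ with the following property. Take any positive $v_K\to0$, and dates satisfying*

$$n_K\to\infty,\qquad n_K^3v_K\to0,\qquad T_K-n_K\to\infty,\qquad T_K\le e^{\tau_0}n_K.$$

*Let market $K$ follow Section 3.1 from a Nash start at date $n_K$ with variance $v_K$, with $v_K/2\le\sigma_t^2\le2v_K$ for $n_K<t\le T_K$. Then, for both firms,*

$$\lim_{K\to\infty}\Pr\big(\overline\Pi^1_{i,T_K}>\Pi^N\big)=1.$$

Suitable dates exist for every sequence $v_K\to0$. For example, take $n_K=\lceil v_K^{-1/4}\rceil$ and $T_K=\lfloor e^\tau n_K\rfloor$ with $0<\tau\le\tau_0$.

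### 5.2. Properties of $\overline\Pi^1_{i,t}$ in the Long Run

Now follow a single market, and put $V_t=\sum_{s\le t}\sigma_s^2$.

**Assumption 1.** The shocks are Gaussian, $\sigma_t\to0$, and $t\sigma_t^2/V_t\to g>1/2$.

The schedule $\sigma_t^2=\sigma^2/\log(t+1)$ has $g=1$ for any $\sigma>0$. It meets CW's Assumption 5.1, which requires the ratio of variances across a window to tend to one. Gaussian shocks meet their Assumption 5.2 on rate functions. The schedules $\sigma^2t^{-a}$ with $0<a<1/2$, which CW admit informally, have $g=1-a$.

Fix $q\in(1-g,1/2)$. Put $\rho_{i,t}=S_{i,t}/V_t-1$ and $\theta=(\beta,\rho,\mu,m)\in\mathbb R^8$. For the weighted Euclidean norm defined in Appendix B, let

$$G=\{\|\theta_t\|\le t^{-q}\text{ for all large }t\}.$$

**Lemma 2.** *Under Assumption 1, $\Pr(G)>0$ from every Nash start, for any weights in $[0,1]$ determined by the past. If $v=V_n/n$, then $\Pr(G)\to1$ as $n\to\infty$.*

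**Proposition 2.** *Under Assumption 1 and from any Nash start, on $G$ both firms have*

$$\overline\Pi^1_{i,t}\le\Pi^N-\big(1-2k+o(1)\big)\frac{V_t}{t}.$$

*Hence $\limsup_t\Pr(\overline\Pi^1_{i,t}>\Pi^N)\le1-\Pr(G)<1$, and (1.1) fails. This result and Lemma 2 also hold with the lagged moment matrix.*

### 5.3. Dynamics of $\pi_{i,t}$

One might hope to rescue CW's conclusion by removing the cost of experimentation. Comparing $\mathcal M^1$ with $\mathcal M^0$ does this, since both bear the cost. So does *forecast scoring*, which credits each specification with the profit it predicts at its own best response. CW use that score for $\mathcal M^0$ in their Appendix B.2. Neither change is enough.

**Proposition 3.** *Let Assumption 1 hold with $g=1$, and run (3.1) from any Nash start.*

*(a) Under either scoring rule, in probability conditional on $G$,*

$$\frac{t}{\log t}\big(\overline\Pi^1_{i,t}-\overline\Pi^0_{i,t}\big)\to-k^2\qquad\text{and}\qquad\pi_{i,t}\to\underline\pi.$$

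*(b) Under forecast scoring with $\underline\pi>0$, $\Pr(\overline\Pi^1_{i,t}>\Pi^N\mid G)\to1/2$.*

## 6. Conclusion

From a Nash start with sufficiently small experiments, exact least squares raises $\mathcal M^1$ profits above the Nash level over a short window, for an elementary reason. With gain $1/t$ and slowly vanishing Gaussian experiments, this conclusion does not extend to the long run. I do not settle the long run for variances of order $t^{-1/2}$ or smaller. Nothing here contradicts the recurrent episodes in CW's simulations, which use a constant gain.

## Appendix A. Proofs for Section 5.1

### A.1. Proof of Lemma 1

*A fixed point.* Let $I=[\min_i\pi_i^\circ,\max_i\pi_i^\circ]$. For $\beta_j\in I$, the equation $\beta_iu(\beta_i)=\pi_j^\circ u(\beta_j)$ has a unique root $\beta_i\in I$, continuous in $\beta_j$. The composition of the two root maps has a fixed point in $I$, which gives $\beta^*$. Put $h_i=u(\beta_i)/u(\beta_i^*)$. Then

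$$\phi_i=\beta_i^*\,h_j/h_i.\tag{A.1}$$

*Bounds.* The slopes stay positive and $u$ is bounded. So after the first step, $1-\gamma_i\ge1/D$ for a constant $D>1$. Since $u(b)/u(Db)\to1/D$ as $b\to0$, we can choose $b>0$, below both slopes after that step, with $\pi_j^\circ u(b)/u(Db)\ge b$ for both $j$.

Suppose both slopes are at least $b$. A slope above $Db$ cannot fall below $b$ in one step, and a slope in $[b,Db]$ has $\phi_i\ge b$. Thus both stay at least $b$. It follows that $\phi$ and $\beta$ are bounded, that $S_i\to\infty$, and that $\gamma_i$ is of exact order $1/\ell$ at step $\ell$.

*Convergence.* Suppose $\Lambda=\limsup\max_ih_i>1$, and take $\Lambda'<\Lambda$ close to $\Lambda$. At late steps with $h_i\ge\Lambda'$, (A.1) gives $\phi_i\le\beta_i^*(\Lambda+o(1))/\Lambda'$. At the same steps, $\beta_i$ exceeds $\beta_i^*$ by a margin that does not shrink as $\Lambda'\uparrow\Lambda$. So $\beta_i$ falls by at least a fixed multiple of $\gamma_i$.

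Since $\sum\gamma_i=\infty$ and the steps tend to zero, $\limsup h_i\le\Lambda'$ for both firms, a contradiction. Reversing the inequalities excludes $0<\liminf\min_ih_i<1$. Hence $h_i\to1$ and $\beta\to\beta^*$. ∎

### A.2. Proof of Proposition 1

Drop the index $K$. Limits are in probability.

*Escape.* Put $\chi=\epsilon_{1,n+1}\epsilon_{2,n+1}/(nv)$. By (3.1), at date $n+1$,

$$\beta_i=\chi(1+o_P(1)),\qquad S_i=nv(1+o_P(1)),\qquad m_i,\mu_i=O_P(\sqrt v/n).$$

Now $n|\chi|$ is within a factor of two of $|z_1z_2|$, which is almost surely positive. Since $n^3v\to0$, we get $\chi\to0$ and $nv/\chi^2\to0$. At date $n+2$, therefore,

$$d_i=k\chi(1+o_P(1)),\qquad f_i=\pi_j^\circ k\chi(1+o_P(1)),\qquad\gamma_i\to1.$$

By (3.2), $(\beta_i,S_i)$ at that date tends to $(\pi_j^\circ,0)$, the start of the skeleton. Over any fixed number $L$ of further periods, the shocks, the means and the changes in weights all tend to zero. By continuity, $(\beta,S)$ at date $n+2+L$ tends to step $L$ of the skeleton, and the scores up to then are $O_P(1)$.

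*A profitable rectangle.* At $\beta^*$ we have $\pi_j^\circ u(\beta_j^*)=\beta_i^*u(\beta_i^*)$. Using $(1-2k\beta_i^*)u(\beta_i^*)=k\beta_i^*$,

$$F\big(u(\beta_i^*),\pi_j^\circ u(\beta_j^*)\big)=k\beta_i^*u(\beta_i^*)>0.$$

Choose a small rectangle $Q=\{\beta:|h_1-1|,|h_2-1|\le\eta\}\subset(0,\bar\beta)^2$ on which $F(u(\beta_i),\pi_j^\circ u(\beta_j))\ge2\zeta>0$ for both firms.

By (A.1), $\phi_i\le\beta_i^*<\beta_i$ on the edge $h_i=1+\eta$, and the reverse holds on the opposite edge. So there is $\delta>0$ such that (3.2) cannot leave $Q$ when, for both firms,

$$\gamma_i\le\delta\qquad\text{and}\qquad|f_i/d_i-\phi_i(\beta)|\le\delta.\tag{A.2}$$

Indeed, near an edge the step points inward, and elsewhere it is too short to reach that edge.

*Persistence.* Choose $\omega>0$ so small that the second inequality in (A.2) holds, and $\Pi^1_{i,t}\ge1+\zeta$, whenever

$$\beta\in Q\qquad\text{and}\qquad|m_i|,\ |\mu_i|,\ |\epsilon_i|,\ |\pi_i-\pi_i^\circ|\le\omega\quad(i=1,2).\tag{A.3}$$

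Let $M\ge1$ bound $|d_i|$ and $|f_i|$ under (A.3), and set $\tau_0=\omega/(2M)$. By Lemma 1, fix a step $L$ at which the skeleton is interior to $Q$ and has $S_i>M^2/\delta$. With probability tending to one:

- the market has these two properties at date $n+2+L$;
- its means and weight changes are then at most $\omega/2$ in absolute value;
- every shock up to date $T$ is at most $\omega$ in absolute value, by Chebyshev's inequality and $nv\to0$.

While (A.3) holds, so does (A.2), because $S_i$ never falls. Each mean and weight then moves by at most $M/t$ per period, and so by at most $M\log(T/n)\le\omega/2$ in total. By induction, (A.3) holds through date $T$. On this event,

$$T\big(\overline\Pi^1_{i,T}-\Pi^N\big)\ge\zeta\,(T-n-2-L)-O_P(1)\to\infty.\qquad∎$$

## Appendix B. Proofs for Section 5.2

### B.1. Preliminaries

Assumption 1 gives $\Delta\log V_t\sim g/t$. Hence $V_t=t^{g+o(1)}$, $g\le1$ and $t^{-q}=o(\sigma_t^2)$.

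Suppose $t$ is large and $\|\theta_{t-1}\|\le(t-1)^{-q}$. The error bounds below are deterministic and uniform in the weights and the starting date. By (2.1),

$$\begin{aligned}d_i&=\epsilon_i-m_i+k\mu_i+k\beta_i+O(\|\theta\|^2),\\ f_i&=\epsilon_j-\mu_i+k\mu_j+k\pi_j\beta_j+O(\|\theta\|^2),\end{aligned}\tag{B.1}$$

where the remainders are known at date $t-1$. By (3.1),

$$t\Delta\beta_i=\frac{(t-1)\,d_i(f_i-\beta_id_i)}{S_{i,t}},\qquad t\Delta\rho_i=\frac{t\sigma_t^2}{V_t}\Big(\frac{t-1}{t}\frac{d_i^2}{\sigma_t^2}-1-\rho_i\Big).$$

Replacing $S_{i,t}$ by $S_{i,t-1}$ changes the first expression by at most $t|d_i|^3|f_i-\beta_id_i|/S_{i,t-1}^2$, whose conditional $L^2$ norm is $O(1/t)$. Also $(t-1)\sigma_t^2/S_{i,t-1}\to g$. Independence of the shocks and $\|\theta\|=o(\sigma_t^2)$ give

$$E_{t-1}\frac{d_i(f_i-\beta_id_i)}{\sigma_t^2}=-\beta_i+o(\|\theta\|),\qquad E_{t-1}\frac{d_i^2}{\sigma_t^2}=1+o(\|\theta\|).$$

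Consequently

$$t\Delta\theta=H_t\theta+e_t+\xi_t,\qquad\|e_t\|=o(\|\theta\|)+O(1/t),\tag{B.2}$$

where $e_t$ is known at date $t-1$ and $\xi_t$ is a martingale difference with bounded conditional variance. The coordinates are as follows, with $o(1)$ meant in conditional $L^2$.

| Coordinate | $H_t\theta$ | $\xi_t$ |
|---|---|---|
| $\beta_i$ | $-g\beta_i$ | $gz_1z_2+o(1)$ |
| $\rho_i$ | $-g\rho_i$ | $g(z_i^2-1)+o(1)$ |
| $\mu_i$ | $-\mu_i+k\mu_j+k\pi_j\beta_j$ | $\epsilon_j$ |
| $m_i$ | $-m_i+k\mu_i+k\beta_i$ | $\epsilon_i$ |

Use the norm $\|\theta\|^2=|\beta|^2+|\rho|^2+\eta^2|\mu|^2+\eta^4|m|^2$. Since $H_t$ is block triangular,

$$\langle\theta,H_t\theta\rangle\le-\big(\min(g,1-k)-O(\eta)\big)\|\theta\|^2.$$

Fix $\eta>0$ so that the coefficient in parentheses exceeds $1/2$. Expanding $\|\theta_t\|^2$ by (B.2) gives constants $\kappa>1$ and $c$ with

$$E_{t-1}\|\theta_t\|^2\le(1-\kappa/t)\|\theta_{t-1}\|^2+c/t^2.\tag{B.3}$$

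### B.2. Proof of Lemma 2

*Staying near Nash.* For large $N\ge n$, let $G_{N,t}$ be the event that $\|\theta_s\|\le s^{-q}$ for $N\le s\le t$, and put $G_N=G_{N,\infty}$. Then $G_N\uparrow G$.

Since $2q<1<\kappa$, we have $t^{2q}(1-\kappa/t)\le(t-1)^{2q}$. By (B.3), the process

$$t^{2q}\|\theta_t\|^2+c\sum_{s>t}s^{2q-2},\qquad t\ge N,$$

stopped at the first violation of the bound, is a nonnegative supermartingale. It exceeds one at a violation, so

$$\Pr(G_N^c\mid\text{history to }N)\le N^{2q}\|\theta_N\|^2+O(N^{2q-1}).\tag{B.4}$$

If $v=V_n/n$, then $\theta_n=0$, and taking $N=n$ proves the second claim. For later use, (B.3) and induction on $t$, using $\kappa>1$, also give

$$E\big[\|\theta_t\|^2;\,G_{N,t}\big]=O(1/t).\tag{B.5}$$

*Getting there.* Fix any Nash start and a large $N$. Choose shocks so that $d_1=d_2=0$ at every date up to $N$, with two exceptions: $d_1$ at date $N-1$ raises $S_1$ to $V_N$, and $d_2$ at date $N$ raises $S_2$ to $V_N$.

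While the slopes are zero, we have $y_i=x_i$, $\mu_j=m_i$ and $f_j=d_i$. Thus $d_if_i=d_1d_2=0$, and the slopes remain zero. At date $N$, $\beta=\rho=0$ and the means are $O(\sqrt{V_N}/N)=O(N^{-1/2})$. For $N$ large enough, the right side of (B.4) is therefore below $1/2$.

The weights enter only through $\pi_i(u_i^1-u_i^0)$, a bounded factor times a quantity that vanishes along this path. So $\theta_N$ is continuous in the shocks at this path, even if the weights are not. The bound $1/2$ thus holds on an open set of shock histories, which has positive Gaussian probability. ∎

### B.3. Proof of Proposition 2

On $G$, with sums over dates $n+1,\dots,t$,

$$\sum y_j=t\mu_{i,t}=o(V_t),\qquad\sum x_i^2=S_{i,t}-nv+tm_{i,t}^2\sim V_t.$$

Also $\sum(y_j-x_j)^2=O(t^{1-2q})=o(V_t)$, so $\sum y_j^2\sim V_t$. Summing the inequality

$$F(x_i,y_j)\le2ky_j-(1-k)x_i^2+ky_j^2$$

gives the stated bound on $\overline\Pi^1_{i,t}$. Dominated convergence gives the bound on the probability.

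With the lagged moment matrix, the fitted line is $\mu_i+\nu_i+\beta_ix$ for one further state variable $\nu_i$, initially zero. The means and $S_i$ still follow (3.1), while $u_i^1=k(\mu_i+\nu_i+\beta_i)/(1-2k\beta_i)$ and

$$t\Delta\beta_i=\frac{(t-1)\,d_i(f_i-\nu_i-\beta_ix_i)}{S_{i,t-1}},\qquad t\Delta\nu_i=-\nu_i-\beta_ix_i-m_i\,t\Delta\beta_i.$$

Append $\nu$ to $\theta$ and add $|\nu|^2$ to the squared norm. Then (B.2) holds with a new row, with drift $-\nu_i$ and noise $o(1)$, and with $\beta+\nu$ replacing $\beta$ in the last two rows. The matrix is still block triangular, so (B.3) holds. Finally, $\nu=0$ along the path constructed in B.2. The proofs of Lemma 2 and Proposition 2 therefore apply unchanged. ∎

## Appendix C. Proof of Proposition 3

Lemma 2 applies under either scoring rule. Since $G_N\uparrow G$, it suffices to work on $G_N$ for a fixed large $N$. There we may multiply each date-$t$ term by the indicator of $G_{N,t-1}$, which is known at date $t-1$.

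### C.1. Part (a)

Call a sum over $N<t\le T$ *negligible* if it is $o_P(\log T)$ on $G_N$. By (B.5), this holds for terms with conditional mean absolute value $o(\|\theta\|^2+1/t)$. It also holds for martingale differences with conditional variance $O(\|\theta\|^2)$.

For any coordinate $w$ of $\theta$,

$$\Delta(t\beta_iw)=w\,(t\Delta\beta_i+\beta_i)+\beta_i\,t\Delta w+t\,\Delta\beta_i\,\Delta w.$$

The left side sums to $O_P(1)$, by (B.5). The first term on the right has a negligible sum, by (B.2) with $g=1$.

For $w=m_i$ or $w=\mu_i$, the last term has conditional mean absolute value $o(1/t)$. Hence $\sum\beta_id_i$ and $\sum\beta_if_i$ are negligible. For $w=\beta_i$, the identity gives

$$\sum\beta_i^2=\sum\frac{(z_{1,t}z_{2,t})^2}{t}+o_P(\log T)=\log T+o_P(\log T).$$

Put $D_i=u_i^1-u_i^0=k\beta_i+O(\|\theta\|^2)$. Under the original scoring rule,

$$\Pi^1_{i,t}-\Pi^0_{i,t}=D_i(2kf_i-2\epsilon_i-D_i)=-k^2\beta_i^2+2k\beta_i(kf_i-\epsilon_i)+\text{error},$$

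where the error has conditional mean absolute value $o(\|\theta\|^2)$.

Under forecast scoring, with $a_i=\mu_i-\beta_im_i$,

$$\Pi^1_{i,t}=1+2ka_i+\frac{k^2(a_i+\beta_i)^2}{1-2k\beta_i},\qquad\Pi^0_{i,t}=(1+k\mu_i)^2.\tag{C.1}$$

By (B.1), their difference is $-k^2\beta_i^2+2k\beta_i(d_i-\epsilon_i)+O(\|\theta\|^3)$.

The sum $\sum\beta_i\epsilon_i$ is negligible. So in both cases the differences sum to $-k^2\log T+o_P(\log T)$, which is the first claim. For the second, the weight recursion gives

$$0\le t(\pi_{i,t}-\underline\pi)\le n+\sum_{n<s\le t}\mathbb I\big(\overline\Pi^1_{i,s}>\overline\Pi^0_{i,s}\big).$$

By the first claim, the right side has expectation $o(t)$ conditional on $G$. ∎

### C.2. Part (b)

Write $X_t\approx Y_t$ if $E[|X_t-Y_t|;G_N]=o(t^{-1/2})$. Suppose that, on $G_N$, $X_N$ is bounded and

$$t\Delta X=-bX+e'_t+\xi'_t,$$

where $b>1/2$, $e'_t\approx0$, and $\xi'_t$ is a martingale difference with variance $o(1)$. Solving the recursion gives $X_N$ a coefficient $O(t^{-b})$ and the date-$s$ input a deterministic coefficient $O(t^{-b}s^{b-1})$. Summing absolute means for $e'$ and variances for $\xi'$ shows that $X_t\approx0$.

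Define $\hat\beta_N=\hat\mu_N=0$ and

$$t\Delta\hat\beta=-\hat\beta+z_1z_2,\qquad t\Delta\hat\mu=-(1-k)\hat\mu+k\underline\pi\hat\beta.$$

By part (a), (B.5) and the Cauchy–Schwarz inequality, $\pi_i\beta_i\approx\underline\pi\beta_i$. Using (B.2), apply the preceding observation in turn to $\beta_i-\hat\beta$, $\mu_1-\mu_2$ and $\mu_1+\mu_2-2\hat\mu$, with $b=1$, $1+k$ and $1-k$. This gives $\mu_i\approx\hat\mu$. By (C.1), on $G_N$,

$$T\big(\overline\Pi^1_{i,T}-\Pi^N\big)=2k\sum_{N<t<T}\hat\mu_t+o_P(\sqrt T)=\sum_{N<r<T}c_{T,r}\,z_{1,r}z_{2,r}+o_P(\sqrt T).$$

The coefficients $c_{T,r}$ are deterministic. Since $\underline\pi>0$, they are within constant factors of $\sum_{r<s\le t<T}t^{k-1}s^{-k-1}$. They are therefore $O((T/r)^k)$, and are bounded below for $r\le T/2$ and large $T$.

Because $k<1/2$, the last sum has variance of exact order $T$, and its largest coefficient is $o(\sqrt T)$. Lindeberg's condition holds, so the standardized sum converges to a standard normal law.

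The limit is the same conditional on $G_N$, by the mixing argument of Rényi (1958). Any fixed number of initial terms can be deleted without changing the limit, and $G_N$ can be approximated in probability by events that depend on finitely many shocks. The conditional probability that $\overline\Pi^1_{i,T}>\Pi^N$ therefore tends to $1/2$. ∎
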